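# On the Hardness of Explaining Random Forests With and Without Their Training Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complexity results for counterfactual and semi-factual explanations take a model as their input. The party that must give an explanation, however, usually also holds the training set. We show that this matters, even for forests grown by Breiman's unmodified algorithm. Consider forests of bounded depth on $d$ features, with $O(\log d)$ candidate features per split and at least $Cd/\varepsilon^2$ trees. Given the training set, whatever it is, we compute in polynomial time a valid explanation that is as good as every explanation with a fixed margin $\varepsilon$. This covers counterfactuals, maximum-change semi-factuals and minimum sufficient reasons, the last of which are $\Sigma_2^p$-complete for tree ensembles. Given only the trees, none of these tasks can be solved in polynomial time, assuming that Goldreich's generator is pseudorandom.

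## 1 Introduction

A right to an explanation can be implemented in two ways. The provider of a model can be required to compute the explanation, or to disclose the model so that others can compute it. In the complexity literature surveyed by Artelt et al. (2025), the two are equivalent, since every algorithm receives just the model and the instance.

For additive tree models, that literature is discouraging. Artelt et al. (2025) rule out even exponential approximation factors for counterfactuals. Their forests, however, are written down by a reduction and have no training set. This leads to our question: *is a trained model easier to explain for whoever trained it?*

For random forests the answer is yes. Our contributions are the following.

1. We give approximation schemes for counterfactual and semi-factual explanations that use the training set but assume nothing about it.
2. Under a standard cryptographic assumption, we show that no such schemes exist without the training set.
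3. We show that $d^{\Theta(D)}$ trees of depth $D$ can take the place of the training set, and that exponential inapproximability returns if no margin is allowed.

Section 2 gives the definitions and Section 3 reviews earlier work. Section 4 states the results, and Section 5 discusses them. All proofs are in Appendix A.

## 2 Background & Foundations

### 2.1 Counterfactual & Semi-factual Explanations

Inputs lie in $\mathcal X=A_1\times\dots\times A_d$, where the $A_j$ are explicitly given finite sets. Put $\Lambda=\max\{1,\frac1d\ln|\mathcal X|\}$, so $\Lambda=1$ for binary features. We are given a model $h:\mathcal X\to[0,1]$, an instance $x$ and a decision threshold $t$. Moving from $x$ to $z$ costs $\theta(z)=\sum_jc_j(z_j)$. The $c_j$ take nonnegative integer values, written in binary, and $c_j(x_j)=0$.

We consider four problems from the survey, due to Wachter et al. (2017), Barceló et al. (2020) and Alfano et al. (2025).

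**Definition 1 (Explanations with tolerance $\varepsilon$).**

- *WACHTER-CFE.* Given $y_{\rm cf}\in[0,1]$ and $\lambda>0$, minimize $(h(z)-y_{\rm cf})^2+\lambda\theta(z)$ up to an additive error $\varepsilon$.
- *Minimum Change Required (MCR).* If some $z^*$ has $h(z^*)\ge t+\varepsilon$, find $z$ with $h(z)\ge t$ and $\theta(z)\le\theta(z^*)$ for all such $z^*$.
- *Maximum Change Allowed (MCA).* Given $h(x)\ge t$, do the same with $\theta(z)\ge\theta(z^*)$.
- *Minimum Sufficient Reason (MSR).* Let $G_h(S)=\min\{h(z):z_S=x_S\}$ for $S\subseteq[d]$. Given $h(x)\ge t$, find $S$ with $G_h(S)\ge t$ and $|S|\le|S^*|$ for all $S^*$ with $G_h(S^*)\ge t+\varepsilon$.

In the last three problems the output is exactly valid and no factor is lost in its cost. The tolerance only excludes borderline competitors.

### 2.2 Computational Complexity

Algorithms are randomized. They must succeed for every training set with probability at least $2/3$, over the training of the forest and their own coins. Our main lower bound uses the generator of Goldreich (2000).

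**Definition 2.** Let $P:\{0,1\}^D\to\{0,1\}$. Draw a seed $s\in\{0,1\}^d$ and $M(d)$ ordered tuples $(j_1,\dots,j_D)$ of distinct indices, all uniformly and independently. We call $P$ *pseudorandom at length $M$* if no polynomial-time algorithm, given the tuples, distinguishes the bits $P(s_{j_1},\dots,s_{j_D})$ from uniform bits with advantage $1/2$ for infinitely many $d$.

This is conjectured for XOR-majority predicates of large arity at length $d^{\Omega(D)}$; see Applebaum & Lovett (2018).

### 2.3 Specific Models Considered

The algorithm of Breiman (2001) grows each tree on a bootstrap sample. At each node it draws $m$ candidate features uniformly at random and makes the best split on one of them. Breiman used $m=1$ and $m=\lfloor\log_2d+1\rfloor$. We impose a depth limit $D$. A node is a leaf if it has depth $D$, if its rows share one label, or if all candidates are constant on its rows. Leaves output the majority label for classification and the mean label for regression.

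Our algorithms need only the following abstraction.

**Definition 3.** An *$(m,D)$-procedure*, $m\ge1$, grows a tree from a random root state. At a state $v$ it uses fresh randomness to draw an outcome $\omega$. The outcome is either a leaf with a value in $[0,1]$, or a test of a feature $j$ that sends each $a\in A_j$ to one of two child states, denoted $\omega(a)$. States at depth $D$ yield leaves, and
$$\Pr[\omega\text{ tests }j\mid v]\le m/d\qquad\text{for all }v,j.$$
*Access* to the procedure means that we can sample root states and, repeatedly, outcomes at states already generated.

Breiman's algorithm is an $(m,D)$-procedure for every split criterion and every training set with labels in $[0,1]$. A state consists of the depth and the rows reaching the node. Hence the training set provides access, in polynomial time per sample.

A *trained forest* $h$ is the average of $T$ independent trees. Let $H(z)$ be the expected output of one tree. Throughout, $C$ is a sufficiently large absolute constant. By Hoeffding's inequality and a union bound,
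$$T\ge C\Lambda d/\varepsilon^2\quad\Longrightarrow\quad\Pr\big[\max_z|h(z)-H(z)|\le\varepsilon\big]\ge0.99.\tag{1}$$

## 3 Overview of Computational Complexity Results

### 3.1 Explanations of Tree Ensembles

Counterfactuals for tree ensembles are NP-hard (Cui et al., 2015) and inapproximable (Artelt et al., 2025; Bassan et al., 2026). MSR is $\Sigma_2^p$-complete (Bassan et al., 2025). A tolerance alone does not help: with one tree of depth three per clause, Håstad (2001) implies that MCR is NP-hard with any tolerance below $1/8$.

Tractable cases are known when the number of trees is fixed (Bassan et al., 2025) or the training is modified (Calzavara et al., 2023). Goldwasser et al. (2022) show that a malicious trainer can plant perturbations that nobody else can detect. In our setting the training is honest, and the trainer's algorithm works for every training set.

### 3.2 Dense Constraint Satisfaction

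Optimizing $H$ resembles a constraint satisfaction problem of arity $D$ and density $m^{-D}$. Dense instances have approximation schemes (Arora et al., 1999; Mathieu & Schudy, 2008; Yaroslavtsev, 2014), as do sufficiently large semi-random ones (d'Orsi & Trevisan, 2023). The scheme of Manurangsi & Raghavendra (2017) has an exponent proportional to the inverse density, here $m^D$. Our exponent is linear in $m$, without logarithmic factors, which is what makes $m=\Theta(\log d)$ polynomial. We also handle exact budgets and the alternating quantifiers of MSR.

We borrow exhaustive sampling from Arora et al. (1999), multiplicative weights (see Arora et al., 2012), and the telescoping argument of Kakade & Langford (2002). Lemma 4 is a sampling theorem in the spirit of Alon et al. (2003). The idea that a local generator hides a dense subhypergraph is due to Applebaum (2013).

## 4 New Approximability and Inapproximability Results

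We begin with the holder of the training set. Below, $0<\varepsilon<1$, and "poly" is a polynomial in the input length and $1/\varepsilon$.

**Theorem 1.** *With access to an $(m,D)$-procedure, one can compute in time $2^{O(\Lambda mD^2/\varepsilon^2)}\,\mathrm{poly}$ a list that, with probability $0.99$, contains for every $z^*\in\mathcal X$ a point $z$ with*
$$\theta(z)\le\theta(z^*),\qquad|H(z)-H(z^*)|\le\varepsilon.$$
*For a trained forest with $T\ge C\Lambda d/\varepsilon^2$, WACHTER-CFE, MCR and MCA can be solved with tolerance $\varepsilon$ within the same time bound.*

**Corollary 1.** *If the $A_j$ are ordered and all tests are thresholds, then $\Lambda$ can be replaced by $D+\log(1/\varepsilon)$ in the running time.*

This covers numerical features of any finite precision. Thresholds are midpoints of training values, so they cut each feature into polynomially many intervals, of which we keep the cheapest points (for MCA, the most expensive ones).

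**Theorem 2.** *Let the features be binary, $T\ge Cd/\varepsilon^2$ and $d\ge Cm^2D^4/\varepsilon^4$. With access to the procedure, MSR can be solved with tolerance $\varepsilon$ in time $2^{O(mD^2/\varepsilon^2)}\,\mathrm{poly}$.*

Thus, for binary features, fixed $\varepsilon$ and $mD^2=O(\log d)$, all four problems take polynomial time. This fails if the training set is withheld.

**Theorem 3.** *Let $T(d)$ be polynomially bounded and efficiently computable, with $T/d\to\infty$. Suppose that some predicate of arity $D$ is pseudorandom at length $2D^DT$. Consider Breiman's classification forests with $m=1$, depth $D$ and $T$ trees, on $d$ binary features with Hamming cost. There is a constant $\varepsilon_0>0$ such that no polynomial-time algorithm that lacks the training set solves WACHTER-CFE, MCR, MCA or MSR with tolerance $\varepsilon_0$. This holds for training sets of polynomial size.*

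Theorems 1 and 2 apply to these very forests, so the training set alone accounts for the difference. Under the conjecture of Section 2.2, the separation persists up to $T=d^{\Omega(D)}$. Apart from the constant in the exponent, this is best possible.

**Theorem 4.** *For binary features, if also $T\ge CD\,d^D\log(d)/\varepsilon$, then the explanations in Theorems 1 and 2 can be computed within the same time bounds from the forest alone.*

Finally, the tolerance is necessary. The following extends Theorem 2 of Artelt et al. (2025) to trained forests.

**Theorem 5.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for no polynomial $q$ is there a polynomial-time $2^{q(n)}$-approximation algorithm for WACHTER-CFE on Breiman's classification forests with $m=1$, $D=2$ and $n$ nodes. This holds even if the algorithm receives the training set and may fail on a third of the forests grown from it.*

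| Input | Number of trees | WACHTER-CFE, MCR, MCA, MSR |
|---|---|---|
| Forest and training set | at least $Cd/\varepsilon^2$ | Polynomial (Theorems 1, 2) |
| Forest only | $\omega(d)$ to $d^{\Omega(D)}$ | Conditionally hard (Theorem 3) |
| Forest only | at least $CDd^D\log(d)/\varepsilon$ | Polynomial (Theorem 4) |

*Table 1: Binary features, fixed depth, fixed small tolerance, $m=O(\log d)$ and large $d$.*

## 5 Discussion of Open Questions & Implications for the XAI Community

Disclosing a model does not transfer the ability to explain it. In Theorem 3 an auditor sees every node and can verify any proposed explanation, yet cannot find one as good as the provider's. A rule that demands near-optimal explanations should therefore place the computation with whoever holds the data.

Our algorithms establish tractability but are not practical as they stand. One feature moves $H$ by at most $mD/d$, so a fixed tolerance is informative mainly for explanations that involve many features. For the common choice $m=\sqrt d$, Theorem 1 gives only subexponential time at bounded depth. For small forests, its list remains valid for $H$ but need not compete with the optimum of $h$.

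It is open whether the separation holds for $m>1$, where the chosen splits leak information about the data. We also do not know whether $\varepsilon_0$ can be made independent of $D$, or whether a similar separation exists for boosted trees.

## 6 Conclusion

Shallow random forests with enough trees admit approximation schemes for counterfactual and semi-factual explanations on every training set. Under a standard assumption, these schemes cannot do without that training set. Complexity statements about explanations should therefore specify what the explainer knows besides the model.

## A Appendix

### A.1 Three Lemmas

The algorithm maintains a product distribution on $\mathcal X$. In each round it grows a tree and guesses the leaf reached by the optimal explanation, which takes $D$ bits. Regrowing the tree from the nodes on that path tells it how to update all $d$ coordinates. We show that $O(\Lambda mD/\varepsilon^2)$ rounds suffice.

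Put
$$\beta=mD/d,\qquad\eta=\varepsilon/(2\beta),\qquad\varphi(u)=u-\varepsilon u^2/2.$$
The function $\varphi$ maps $[0,1]$ into itself and is concave and 1-Lipschitz there.

For a product distribution $p=(p_j)$, let $V_p(v)$ be the expected leaf value reached from state $v$ when each test of a feature $j$ is answered by a fresh sample from $p_j$. If $\omega$ is a leaf, $V_p(\omega(a))$ denotes its value. Let $F(p)=\mathbb E\,V_p(\text{root})$.

**Observation 1.** *Changing one coordinate changes $H$ by at most $\beta$. Moreover, $\operatorname{Var}_pH\le\beta D$ and $|F(p)-\mathbb E_pH|\le\beta D$.*

*Proof.* Let $\pi_j(z)$ be the probability that the path of $z$ tests $j$. Then $\pi_j(z)\le\beta$ and $\sum_j\pi_j(z)\le D$. Changing $z_j$ changes $H(z)$ by at most $\pi_j(z)$, so the Efron–Stein inequality gives the variance bound. The walks defining $F(p)$ and $\mathbb E_pH$ can be coupled until a feature is tested twice. This has probability at most $\sum_{i<D}im/d\le\beta D$. ∎

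Let $Q$ be the sequence of states on a root-to-leaf path. Define $g=g^{Q,p}$ by
$$g_j(a)=\sum_{v\in Q}\mathbb E_{\omega\sim v}\big[\mathbf 1\{\omega\text{ tests }j\}\,\varphi(V_p(\omega(a)))\big],$$
where $\omega$ is a fresh outcome at $v$. Also put
$$g(z)=\sum_jg_j(z_j),\qquad L_p(g)=\frac1\eta\sum_j\ln\mathbb E_{p_j}e^{\eta g_j}.$$
With $\rho_j=\sum_{v\in Q}\Pr[\omega\text{ tests }j\mid v]$ we have
$$0\le g_j\le\rho_j\le\beta,\qquad\sum_j\rho_j\le D.\tag{2}$$

**Lemma 1.** *Fix $z$ and $p$, and let $Q$ be the path of $z$ in a random tree. Then*
$$\mathbb E_Q[g(z)-L_p(g)]\ge H(z)-F(p)-\varepsilon/2.$$

*Proof.* Let $\sigma(v)=\mathbb E_{\omega\sim v}\operatorname{Var}_{a\sim p_j}V_p(\omega(a))$, where $j$ is the tested feature and leaves contribute zero. Since $\varphi$ is quadratic and concave,
$$\mathbb E_\omega\mathbb E_a\,\varphi(V_p(\omega(a)))=\mathbb E_\omega\,\varphi\big(\mathbb E_aV_p(\omega(a))\big)-\tfrac\varepsilon2\sigma(v)\le\varphi(V_p(v))-\tfrac\varepsilon2\sigma(v).$$
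Hence, when the path of $z$ is at $v$, the expected increase of $\varphi(V_p)$ in the next step is at most
$$\mathbb E_\omega\big[\varphi(V_p(\omega(z_j)))-\mathbb E_a\varphi(V_p(\omega(a)))\big]-\tfrac\varepsilon2\sigma(v).$$
The first term is the contribution of $v$ to $g(z)-\mathbb E_pg$. Summing along the path and using $u-\varepsilon/2\le\varphi(u)\le u$ gives
$$H(z)-\tfrac\varepsilon2-F(p)\le\mathbb E_Q\Big[g(z)-\mathbb E_pg-\tfrac\varepsilon2\sum_{v\in Q}\sigma(v)\Big].\tag{3}$$

The last term pays for the second-order part of $L_p(g)$. By Cauchy–Schwarz and the Lipschitz property,
$$\operatorname{Var}_{p_j}g_j\le\rho_j\sum_{v\in Q}\mathbb E_{\omega\sim v}\big[\mathbf 1\{\omega\text{ tests }j\}\operatorname{Var}_{a\sim p_j}V_p(\omega(a))\big].$$
Thus $\sum_j\operatorname{Var}g_j\le\beta\sum_{v\in Q}\sigma(v)$. Since $\eta\beta\le1$ and $e^u\le1+u+u^2$ for $|u|\le1$,
$$L_p(g)\le\mathbb E_pg+\eta\sum_j\operatorname{Var}g_j\le\mathbb E_pg+\tfrac\varepsilon2\sum_{v\in Q}\sigma(v).$$
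Combining this with (3) proves the claim. ∎

The next lemma lets the procedure depend on the current distribution, as is needed for MSR.

**Lemma 2.** *Let $k\ge0$ be an integer. Suppose that a possibly randomized subroutine provides, for each $p$, access to an $(m,D)$-procedure with functions $H^p$ and $F^p$. Suppose that an unknown $z^*$ with $\theta(z^*)\le k$ always satisfies $H^p(z^*)\ge y$. With $2^{O(\Lambda mD^2/\varepsilon^2)}\,\mathrm{poly}$ steps and calls, one can list product distributions with $\mathbb E_p\theta\le k+\frac12$ such that, with probability $2/3$, one of them has $F^p(p)\ge y-4\varepsilon$.*

*Proof.* To *tilt* $p$, do nothing if $\mathbb E_p\theta\le k+\frac12$. Otherwise replace $p_j(a)$ by $p_j^\gamma(a)\propto p_j(a)e^{-\gamma c_j(a)}$, where bisection finds $\gamma>0$ with expected cost in $[k,k+\frac12]$. Let $\Phi(p)=-\ln p(z^*)\ge0$. The expected cost is nonincreasing in $\gamma$, so up to the chosen value
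$$\tfrac{d}{d\gamma}\Phi(p^\gamma)=\theta(z^*)-\mathbb E_{p^\gamma}\theta\le0.$$
Tilting therefore does not increase $\Phi$.

Start from the tilted uniform distribution, for which $\Phi\le\Lambda d$. Given $p$, call the subroutine and grow one tree. For each of its at most $2^D$ paths $Q$, do the following.

1. Estimate all entries of $g^{Q,p}$ within $\varepsilon/d$ by sampling, obtaining $\hat g$.
2. Multiply each $p_j(a)$ by $e^{\eta\hat g_j(a)}$, normalize, and tilt.
3. Recurse on the result, up to depth $r=\lceil8\Lambda mD/\varepsilon^2\rceil$.

List all distributions encountered; there are at most $2^{rD+1}$. Polynomially many samples make an estimate fail with probability at most $1/(12r)$. The logarithms of the unnormalized weights are rationals of polynomial length, so the numerical steps take polynomial time with negligible error.

Consider the branch that always takes the path of $z^*$. For the analysis, replace any failed estimate on it by the exact value. This alters the branch with probability at most $1/12$. One round changes $\Phi$ by at most
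$$-\eta\big(g(z^*)-L_p(g)\big)+2\eta\varepsilon.$$
While $F^p(p)<y-4\varepsilon$, Lemma 1 bounds the conditional expectation of this change by $-\eta\varepsilon$. The expected number of rounds before success is thus at most $\Lambda d/(\eta\varepsilon)\le r/4$. By Markov's inequality, the total failure probability is at most $\frac14+\frac1{12}=\frac13$. ∎

**Lemma 3.** *Let $k$ be an integer and $\mathbb E_p\theta\le k+\frac12$. Suppose that $\operatorname{Var}_p\Psi\le\varepsilon^2/40$ and that one coordinate changes $\Psi$ by at most $\varepsilon$. Draw $z\sim p$ and reset the coordinate of largest expected cost to its value in $x$. With probability at least $1/20$, the result satisfies $\theta(z)\le k$ and $\Psi(z)\ge\mathbb E_p\Psi-2\varepsilon$.*

*Proof.* Feige (2006) proves that a sum $Y$ of independent nonnegative variables, each with mean at most $\mu>0$, satisfies $\Pr[Y<\mathbb EY+\mu]\ge1/13$. Apply this to the costs of the other coordinates, with $\mu$ the expected cost of the reset one. (If $\mu=0$, the cost is zero.) With probability at least $1/13$ the final cost is below $k+\frac12$, hence at most $k$. By Chebyshev's inequality, the bound on $\Psi$ fails with probability at most $1/40$. Finally, $\frac1{13}-\frac1{40}>\frac1{20}$. ∎

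### A.2 Proofs of Theorem 1 and Corollary 1

Here and in A.3 we obtain error $O(\varepsilon)$, which suffices after rescaling $\varepsilon$.

*Proof of Theorem 1.* If $d<40mD^2/\varepsilon^2$, list all of $\mathcal X$. Otherwise $\beta D\le\varepsilon^2/40$. Grow an auxiliary forest $h'$ with $\max|h'-H|\le\varepsilon$.

For a budget $k$, let $y_k=\max\{H(z):\theta(z)\le k\}$. Apply Lemma 2 with the given procedure in every call, and round each listed distribution by Lemma 3 with $\Psi=H$. By Observation 1, with probability at least $1/30$ some resulting point has cost at most $k$ and $H\ge y_k-7\varepsilon$. Repeat this, and let $z^k$ maximize $h'$ among $x$ and the points found within budget. Except with exponentially small probability, $h'(z^k)\ge y_k-8\varepsilon$.

For each multiple $y\in[0,1]$ of $\varepsilon$, run a binary search over $k\in[0,\max\theta]$ with the test $h'(z^k)\ge y-8\varepsilon$. Skip $y$ if the largest budget fails. The search ends at a passing $k$ such that $k=0$ or $k-1$ failed. Add to the list the chain from $z^k$ to $x$ obtained by resetting one coordinate at a time.

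Suppose that $H(z^*)\ge H(x)$, and take $y\le H(z^*)<y+\varepsilon$. Every tested budget of at least $\theta(z^*)$ passes. Hence the search ends with $k\le\theta(z^*)$ and $H(z^k)\ge H(z^*)-10\varepsilon$. All points of the chain cost at most $k$, and consecutive values of $H$ differ by at most $\varepsilon$. One of these values is therefore within $10\varepsilon$ of $H(z^*)$. To cover $H(z^*)<H(x)$, repeat with each leaf value $u$ replaced by $1-u$.

By (1), the list has the same property for $h$, with error $O(\varepsilon)$. Its best member solves WACHTER-CFE, and its cheapest member with $h\ge t$ solves MCR. For MCA, use the costs $\max c_j-c_j(a)$, with a maximizer of $\theta$ in the role of $x$. ∎

*Proof of Corollary 1.* Let $h'$ have $T'$ trees, and hence at most $2^DT'$ thresholds. Split each $A_j$ greedily into maximal intervals that have at most $\varepsilon T'/d$ thresholds inside. Each cut is charged more than $\varepsilon T'/d$ thresholds, so there are at most $d(1+2^D/\varepsilon)$ intervals in total. Keep a cheapest value from each interval, choosing $x_j$ in its own.

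Moving $z^*$ to the kept values does not increase its cost and affects at most $\varepsilon T'$ trees. So $H$ changes by at most $3\varepsilon$. By concavity of the logarithm, the reduced domain has $\Lambda\le\ln(1+2^D/\varepsilon)$. Apply Theorem 1 to it. ∎

### A.3 Proof of Theorem 2

Write $G=G_H$ and identify sets with their indicator vectors. Let $p$ be a product distribution on sets and $w$ one on inputs. Define the product distribution $p\circ w$ by taking $x_j$ with probability $\Pr_p[j\in S]$, and a sample from $w_j$ otherwise. Points and sets are treated as point masses. Put $\Gamma(p)=\min_wF(p\circ w)$.

The adversary in $G(S)$ moves after seeing $S$, while the adversary in $\Gamma(p)$ does not see it. We first show that this gives little advantage.

**Lemma 4.** *If $d\ge Cm^2D^4/\varepsilon^4$, then $\mathbb E_{S\sim p}G(S)\ge\Gamma(p)-2\varepsilon$.*

*Proof.* Replace each leaf value $u$ by $1-u$. Let $z=z(S)$ maximize $H$ subject to $z_S=x_S$, and let $\Gamma'=\max_wF(p\circ w)$. We must show that $\mathbb EH(z)\le\Gamma'+2\varepsilon$.

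Grow $r=\lceil4mD/\varepsilon^2\rceil$ trees independently of $S$. For any choice of a path $Q_i$ in each tree $i$, let $w^0$ be uniform and define
$$g^i=g^{Q_i,\,p\circ w^{i-1}},\qquad w^i_j(a)\propto w^{i-1}_j(a)\,e^{\eta g^i_j(a)},$$
$$\psi^i(S)=\sum_{j\in S}g^i_j(x_j)+\frac1\eta\sum_{j\notin S}\ln\mathbb E_{w^{i-1}_j}e^{\eta g^i_j}.$$
For fixed paths, concavity of the logarithm gives $\mathbb E_p\psi^i\le L_{p\circ w^{i-1}}(g^i)$.

By (2), $\psi^i(S)$ is a sum of independent terms in intervals $[0,\rho_j]$, with $\sum_j\rho_j^2\le\beta D$. Given the trees, at most $2^{rD+1}$ functions $\psi^i$ arise. Let $Z$ be the maximum of $\psi^i(S)-\mathbb E_p\psi^i$ over all of them. Hoeffding's lemma and the sub-Gaussian maximal inequality yield
$$\mathbb EZ\le\sqrt{\beta D(rD+1)}\le\varepsilon,$$
where the last step uses the assumption on $d$.

Now let $Q_i$ be the path of $z(S)$ in tree $i$, and put $\Phi_i=-\sum_{j\notin S}\ln w^i_j(z_j)$. Since $z_S=x_S$,
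$$\frac{\Phi_{i-1}-\Phi_i}{\eta}=g^i(z)-\psi^i(S)\ge g^i(z)-L_{p\circ w^{i-1}}(g^i)-Z.$$
Apply Lemma 1 conditionally on $S$ and the first $i-1$ trees. The right side then has overall expectation at least $\mathbb EH(z)-\Gamma'-3\varepsilon/2$. Summing over $i$, with $\Phi_0\le d$ and $\Phi_r\ge0$, gives
$$\mathbb EH(z)-\Gamma'\le\frac{3\varepsilon}2+\frac d{\eta r}\le2\varepsilon.\qquad∎$$

*Proof of Theorem 2.* We use two derived $(m,D)$-procedures.

First fix $p$. With probability $\Pr_p[j\in S]$, independently at each node, let a test of $j$ send both values to $\omega(x_j)$. This procedure has $F$-function $w\mapsto F(p\circ w)$. By Theorem 1 and Observation 1, we can find a point $w(p)\in\{0,1\}^d$ with
$$F(p\circ w(p))\le\Gamma(p)+O(\varepsilon).\tag{4}$$
We amplify by repetition so that all such calls succeed with high probability.

Next fix a point $w$. Composing each test with $S_j\mapsto(S\circ w)_j$ gives a procedure on sets. Its expected output is $H(S\circ w)\ge G(S)$, and its $F$-function is $p\mapsto F(p\circ w)$.

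For each $k\le d$, apply Lemma 2 on sets, with cost $|S|$, base point $\emptyset$ and $y=\max_{|S|\le k}G(S)$. On input $p$, the subroutine returns the second procedure for $w=w(p)$. By (4), with constant probability some listed $p$ has $\Gamma(p)\ge y-O(\varepsilon)$. Lemma 4 then gives $\mathbb E_pG\ge y-O(\varepsilon)$.

Adding one feature to $S$ changes $G$ by at most $\beta$, so $\operatorname{Var}_pG\le d\beta^2\le\varepsilon^2/40$ by Efron–Stein. Lemma 3 and repetition therefore yield a candidate $S$ with $|S|\le k$ and $G(S)\ge y-O(\varepsilon)$.

For each candidate, estimate $G(S)$ by Theorem 1 with $A_j=\{x_j\}$ for $j\in S$. By (1), this estimates $G_h(S)$ within a known error $O(\varepsilon)$. Return the smallest candidate whose estimate exceeds $t$ by at least that error, or $[d]$ if there is none. The output is sufficient, and it is no larger than any $S^*$ with $G_h(S^*)\ge t+O(\varepsilon)$. The running time is a product of two bounds of the stated form. ∎

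### A.4 Proofs of Theorems 3, 4 and 5

A *cell* is the set of inputs obtained by fixing at most $D$ binary features.

*Proof of Theorem 3.* Let $P$ be the predicate. Take $d$ divisible by $D$, and split the features into equal blocks $B_1,\dots,B_D$. A cell is *special* if it sets one feature $j_i$ from each block $B_i$ to 1.

*The training set.* Let $U$ be a multiset of $N$ binary vectors that is uniform on any $D$ coordinates, with $d\le N\le(2d)^D$. Such a multiset is obtained from the polynomials of degree below $D$ over a binary field of size in $[d,2d)$. Given the seed $s$ and $b\in\{0,1\}^D$, define $u^b_j=\mathbf 1\{s_j=b_i\}$ for $j\in B_i$. The rows are:

1. each $u\in U$, once with label 0 and once with label 1;
2. $N$ copies of each $u^b$, with label $P(b)$;
3. for each $i$ and each $u\in U$, $2^{2D+1}$ copies of $u$ with block $B_i$ set to zero, with label 0.

There are $\Theta(N)$ rows. Type 1 puts equally many rows of each label, at least $2^{-D}N$, into every cell.

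A special cell contains no row of type 3, and it contains $u^b$ exactly for $b=(s_{j_1},\dots,s_{j_D})$. Its majority label is thus $P(s_{j_1},\dots,s_{j_D})$, by a margin of $N$ rows. In any other cell, some block has no feature set to 1. That cell contains at least $2^{D+1}N$ rows of type 3 and at most $2^DN$ of type 2. Its majority label is 0, by a margin of at least $N$.

By Hoeffding's inequality and a union bound over polynomially many cells and trees, with probability $1-o(1)$ every bootstrap sample preserves all majorities and has both labels in every cell. So the forest is within total variation distance $o(1)$ of $T$ independent trees of the following form. Each node of depth below $D$ draws a uniform feature. It tests that feature, unless the feature was already tested on the path, in which case the node is a leaf. A special leaf outputs $P(s_{j_1},\dots,s_{j_D})$, and every other leaf outputs 0.

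Only the all-ones path can end in a special leaf. It does so with probability $\kappa=D!/D^D$, and its tuple is then uniform in $B_1\times\dots\times B_D$. In particular, $h$ is monotone and each tree reveals at most one output of the generator.

*Simulation.* Given $2D^DT$ tuples with their bits, keep those in $B_1\times\dots\times B_D$. With probability $1-o(1)$, at least $T$ remain. For each tree, first generate the all-ones path. With probability $\kappa$, use the next kept tuple in random order, and use its bit as the leaf value. Otherwise sample the path conditioned on not being special. Complete the tree as above. This needs no knowledge of $s$, and for generator bits it produces the distribution just described.

*The gap.* Put $y=\kappa2^{-D}$ and $\alpha=\frac12(3/2)^{1/D}\in(\frac12,1)$. Call $z$ *good* if it has at most $\alpha d$ ones and $h(z)\ge4y/5$. Let $\bar z_i$ be the fraction of ones of $z$ in $B_i$.

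If the bits are uniform, a tree has expected output $\frac\kappa2\prod_i\bar z_i$. For $z$ with at most $\alpha d$ ones, the AM–GM inequality bounds this by $\frac\kappa2\alpha^D=3y/4$. Since $T/d\to\infty$, Hoeffding's inequality and a union bound show that no good point exists, with probability $1-o(1)$.

If the bits come from the generator, take $z^*=u^b$ with $P(b)=1$. Such a $b$ exists because a constant predicate is not pseudorandom. Every special leaf reached by $z^*$ outputs 1. With probability $1-o(1)$, therefore, all $\bar z^*_i=\frac12+o(1)$ and $h(z^*)=y+o(1)$.

Set $t=4y/5$, $\mu=y^2/25$ and $\varepsilon_0=\mu(\alpha-\frac12)/2\le y/10$. In the generator case, a solution to any of the four problems gives a good point:

- For MCR at $x=\mathbf 0$ and MCA at $x=\mathbf 1$, the point $z^*$ is a competitor. So the output has $h\ge t$ and no more ones than $z^*$.
- For MSR at $x=\mathbf 1$, monotonicity gives $G_h(S)=h(\mathbf 1_S)$. The same argument applies to $\mathbf 1_S$.
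- For WACHTER-CFE, take $x=\mathbf 0$, $y_{\rm cf}=y$ and $\lambda=\mu/d$. The point $z^*$ has objective $\mu/2+o(1)$. Every point that is not good has objective at least $\mu\alpha=\mu/2+2\varepsilon_0$.

Run the assumed algorithm on the simulated forest for its polynomial time bound, and accept if it yields a good point. This distinguisher has advantage $2/3-o(1)$, a contradiction. ∎

*Proof of Theorem 4.* We build a procedure from the forest. A state is a sequence of feature–answer pairs. Its outcome is copied from a uniformly random tree among those in which the sequence begins a path. By the chain rule, the expected output is exactly $h$.

Let $K=O(dD\log d)$ be sufficiently large. Turn each state of depth below $D$ that occurs in fewer than $K$ trees into a leaf of value 0. A fixed $z$ is consistent with at most $2d^{D-1}$ states of depth below $D$. The expected output therefore changes by at most $2d^{D-1}K/T\le\varepsilon$.

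Condition on the set of trees in which a given state occurs. These trees are independent, and each tests $j$ next with probability at most $m/d$. If there are at least $K$ of them, a Chernoff bound shows that the observed fraction exceeds $2m/d$ with probability at most $e^{-K/(3d)}$. A union bound over at most $d(2d)^D$ pairs of a state and a feature shows that, with probability $0.99$, we have a $(2m,D)$-procedure.

The proofs of Theorems 1 and 2 use only that $h$ is uniformly close to the expected output of the accessible procedure. They therefore apply here. ∎

*Proof of Theorem 5.* We reduce from Max-Cut on $d$ vertices. Let $e_a$ denote a unit vector. For each edge $ab$, take $2d^2$ copies of four rows: $e_a$ and $e_b$ with label 1, and $\mathbf 0$ and $e_a+e_b$ with label 0. Their labels cancel in every cell that does not fix both $a$ and $b$. Add each vector with at most two ones, twice with label 0 and once with label 1.

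Every cell now contains both labels. Its strict majority is 1 if it gives different values to the ends of an edge, and 0 otherwise. If there are $n_0$ rows, replicate all of them $n_0^2$ times. By Hoeffding's inequality, $T=d^6$ bootstrap samples then all preserve these properties with probability $1-o(1)$.

Trees with these leaf labels have expected output $2\,\mathrm{cut}(z)/d^2$. With probability $1-o(1)$, $h$ is uniformly within $1/(2d^2)$ of this function, so every maximizer of $h$ is a maximum cut.

All values of $h$ are multiples of $1/T$. Run the assumed algorithm for each $y_{\rm cf}\in\{0,1/T,\dots,1\}$, with $x=\mathbf 0$, Hamming cost and $\lambda=2^{-q(n)}/(2dT^2)$. If $h$ attains $y_{\rm cf}$, the optimum is at most $\lambda d$. The output then has objective at most $1/(2T^2)$, so it attains $y_{\rm cf}$ exactly. The output with the largest value of $h$ is therefore a maximum cut, with probability $2/3-o(1)$. ∎
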